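# Noise with a Purpose: When the Sample Covariance Matrix Beats the True One in Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a mean-variance investor who uses the sample mean is best served by the true covariance matrix, optimally shrunk. Returns are i.i.d. normal scale mixtures with nonzero mean. Under normality, no eigenvalue shrinkage of the sample covariance matrix beats this benchmark. Under fat tails with finite kurtosis, adding a small multiple of the sample covariance matrix to the benchmark strictly raises expected out-of-sample utility, in every finite sample. We then let $N/T\to c\in(0,1)$, with a well-conditioned covariance matrix, and optimize over continuous shrinkage functions. In the spherical case the optimum is explicit and beats every multiple of the true matrix for every non-normal mixture. For a general spectrum with equal principal-component Sharpe ratios, we find a necessary and sufficient condition for shrinkage to win at small Sharpe ratios. We also find its sharp worst case over spectra and a bona fide estimator that wins whenever it holds. For Student $t$ returns and small $c$, the condition holds for every spectrum if and only if there are fewer than six degrees of freedom.

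*Keywords:* elliptical distribution, estimation risk, mean-variance portfolio, nonlinear shrinkage, out-of-sample utility.

*JEL Classification:* G11, C13.

## 1 Introduction

Covariance shrinkage is usually presented as a remedy for not knowing the covariance matrix (Ledoit and Wolf, 2004, 2012). Lassance, Vanderveken, and Vrins (2025), henceforth LVV, give it a second role. They calibrate it to the expected out-of-sample utility (EU) of Kan and Zhou (2007) under elliptical returns, so that it also offsets errors in the sample mean. In particular, they show that an investor who knows the covariance matrix should still shrink it.

It is tempting to view this optimally shrunk true matrix as the ideal that estimators approximate. We ask whether it is. Under fat tails, the sample mean and the sample covariance matrix are dependent. A volatile month pushes the sample mean in some direction and inflates the sample variance in the same direction. The sample covariance matrix thus records where the sample mean is unreliable, which the true matrix cannot do. We determine when this information outweighs the estimation error that comes with it.

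We start with linear shrinkage in finite samples. For normal scale mixtures with finite kurtosis and nonzero mean, we compute the marginal EU of adding the sample covariance matrix to the LVV benchmark. It is positive unless returns are normal.

We then turn to nonlinear shrinkage by continuous functions, with $N/T\to c\in(0,1)$ and population eigenvalues bounded away from zero and infinity. Only second moments are needed. We obtain three results.

1. The nonlinear shrinkage formula of Ledoit and Péché (2011) gives the sampling error of the mean along the sample principal components (PCs), whatever the tails. This yields the exact EU-optimal shrinkage for a spherical covariance matrix, at every Sharpe ratio.
2. For a general spectrum, when the population PCs have equal squared Sharpe ratios, we derive in closed form the efficiency of the best shrinkage relative to the benchmark. Shrinkage wins on an interval of small Sharpe ratios if this efficiency exceeds one, and never wins otherwise.
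3. In the same setting, the infimum of the efficiency over all spectra is a one-dimensional integral. For the $t$ distribution, it gives a threshold of exactly six degrees of freedom, which happens to be the value in LVV's calibrations.

Several papers are related. The closest in spirit is Adomaityte et al. (2023). Using the replica method, they find that the best ridge penalty for classifying two isotropic fat-tailed clusters can be finite, whereas it is infinite for balanced normal clusters. We prove a portfolio counterpart of this effect, optimize over nonlinear shrinkage, and allow general spectra. El Karoui (2010, 2013) and Kan and Lassance (2025) study elliptical returns with the unshrunk or rescaled sample covariance matrix. Their formulas already imply a sufficient condition for beating the benchmark, which we compare with ours in Remark 3.

Lolas (2020) and Robinson and Latimer (2025) optimize shrinkage functions for classification and testing, in independent-component models that exclude our fat tails. Kelly et al. (2023) and Lu et al. (2026) fit shrinkage functions by leave-one-out cross-validation, the latter for regression designs that may be bounded elliptical. We obtain the optimal value in closed form, which is what allows a comparison with the true matrix. Finally, two classical facts lie in the background. Independence of the sample mean and variance characterizes normality (Lukacs, 1942), and estimating a known nuisance parameter can improve an inefficient estimator (Henmi and Eguchi, 2004).

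Section 2 presents the problem. Sections 3 and 4 treat linear and nonlinear shrinkage. Section 5 gives a bona fide estimator, and Section 6 concludes. All proofs are in the supplementary material.

## 2 Presentation of the problem

### 2.1 Returns and expected out-of-sample utility

We observe $T\ge2$ i.i.d. vectors of $N$ excess returns,
$$r_t=\mu+(\tau_t\Sigma)^{1/2}z_t,\qquad z_t\sim\mathcal N(0,I_N),$$
where $\Sigma$ is positive definite, $\tau_t>0$ is independent of $z_t$, and $\mathbb E[\tau]=1$. Let $\kappa=\operatorname{Var}[\tau]\in[0,\infty]$, so that each return has excess kurtosis $3\kappa$. Returns are normal if and only if $\kappa=0$. The $t$ distribution with $\nu>2$ degrees of freedom has $\tau\sim(\nu-2)/\chi^2_\nu$. In that case $\kappa=2/(\nu-4)$ if $\nu>4$, and $\kappa=\infty$ otherwise.

Write $\Sigma=V\Lambda V'$, with eigenpairs $(\lambda_i,v_i)$. The squared Sharpe ratio of PC $i$ is $\theta_i^2=(v_i'\mu)^2/\lambda_i$, and we assume $\theta^2=\sum_i\theta_i^2>0$. Let $\hat\mu$ and $\hat\Sigma$ be the unbiased sample mean and covariance matrix, and let $(\hat\lambda_i,\hat v_i)$ be the eigenpairs of $\hat\Sigma$. Given a risk aversion $\gamma>0$,
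$$\mathrm{EU}(\hat w)=\mathbb E\Big[\hat w'\mu-\frac\gamma2\hat w'\Sigma\hat w\Big].$$

### 2.2 The known-covariance benchmark

Consider the portfolios $\gamma^{-1}P\hat\mu$ with $P$ nonrandom and diagonal in the basis $V$. By LVV (Proposition SM.3), the best choice and its EU are
$$P^\circ=V\operatorname{diag}(R_i/\lambda_i)V',\qquad R_i=\frac{\theta_i^2}{\theta_i^2+1/T},\qquad \mathrm{EU}^\circ=\frac1{2\gamma}\sum_{i=1}^NR_i\theta_i^2. \tag{1}$$
We call this the *benchmark*. It uses the true $\Sigma$ and the true $\theta_i^2$. The best multiple of $\Sigma^{-1}$ delivers
$$2\gamma\,\mathrm{EU}=\frac{\theta^4}{\theta^2+N/T}, \tag{2}$$
and it coincides with the benchmark when all $\theta_i^2$ are equal.

### 2.3 High-dimensional setting

Sections 4 and 5 rely on the following assumption.

**Assumption 1.** $N,T\to\infty$ with $N/T\to c\in(0,1)$, while $\theta^2$ and the law of $\tau$ stay fixed. The $\lambda_i$ lie in a fixed interval $[\underline\lambda,\bar\lambda]\subset(0,\infty)$, and their empirical distribution converges to $H$.

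Let $\mathcal F$ be the set of continuous real functions on $[0,\infty)$ that vanish at infinity. A *shrinkage function* is an $f\in\mathcal F$ that does not vary with $N$. It replaces $1/\hat\lambda_i$ by $f(\hat\lambda_i)$, giving
$$\hat w_f=\gamma^{-1}f(\hat\Sigma)\hat\mu.$$
As in LVV, negative values are allowed. A portfolio $\hat w$ *beats the benchmark* if $\liminf\,(\mathrm{EU}(\hat w)-\mathrm{EU}^\circ)>0$.

For $v\in\mathbb C\setminus(-\infty,0]$, define
$$\ell(v)=\mathbb E\Big[\frac{\tau}{1+v\tau}\Big],\qquad Q(v)=v\ell(v),\qquad \psi(v)=\mathbb E\Big[\frac1{|1+v\tau|^2}\Big].$$
The measures $\frac1N\sum_i\delta_{\hat\lambda_i}$ and $\frac1T\sum_i(\hat v_i'\Sigma\hat v_i)\delta_{\hat\lambda_i}$ converge to nonrandom limits $F$ and $W$. Their Stieltjes transforms $m(z)=\int (x-z)^{-1}dF(x)$ and $u(z)=\int(x-z)^{-1}dW(x)$ satisfy
$$u(z)=c\int\frac{\lambda\,dH(\lambda)}{\lambda\ell(u(z))-z},\qquad q(z):=Q(u(z))=c\,(1+zm(z)). \tag{3}$$
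This is known (El Karoui, 2009; Paul and Silverstein, 2009), and Lemma 1 recalls the argument. For $x>0$, we write $m(x)$, $u(x)$, and $q(x)$ for the limits from the upper half-plane, which exist almost everywhere.

## 3 Linear shrinkage

In this section, $N$, $T$, $\mu\neq0$, and $\Sigma$ are arbitrary. For $\varepsilon\ge0$, let
$$\hat w_\varepsilon=\gamma^{-1}(I_N+\varepsilon P^\circ\hat\Sigma)^{-1}P^\circ\hat\mu.$$
When $P^\circ$ is invertible, this portfolio uses the covariance matrix $(P^\circ)^{-1}+\varepsilon\hat\Sigma$. That is, it shrinks $\hat\Sigma$ linearly toward a multiple of the benchmark matrix. The next proposition shows that full shrinkage is optimal only under normality.

**Proposition 1.** *The following holds.*

1. *Let $\kappa=0$. Let $P(\hat\Sigma)$ be a square-integrable matrix function such that $P(J\hat\Sigma J)=JP(\hat\Sigma)J$ for all $J=V\operatorname{diag}(\pm1)V'$. Then $\mathrm{EU}(\gamma^{-1}P(\hat\Sigma)\hat\mu)\le\mathrm{EU}^\circ$.*
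2. *Let $0<\kappa<\infty$. Then*
$$\frac{d\,\mathrm{EU}(\hat w_\varepsilon)}{d\varepsilon}\Big|_{\varepsilon=0^+}=\frac{\kappa}{\gamma T^2}\Big[\sum_iR_i\sum_iR_i^2+2\sum_iR_i^3\Big]>0. \tag{4}$$
*Hence $\mathrm{EU}(\hat w_\varepsilon)>\mathrm{EU}^\circ$ for all small $\varepsilon>0$.*

Part 1 covers $\hat w_\varepsilon$ and every square-integrable rotation-equivariant estimator of the inverse covariance matrix, including those with oracle intensities. Under normality, sampling noise in the covariance matrix is therefore a pure cost. Part 2 shows that any excess kurtosis makes a small dose of it useful.

**Remark 1.** LVV's calibrations of linear shrinkage cannot reveal this effect. When $\Sigma$ is a multiple of $I_N$, the mean squared error discards $\hat\Sigma$ in favor of the target (their Proposition 2), and their approximate EU does not depend on the intensity (their Proposition 3).

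## 4 Nonlinear shrinkage

### 4.1 Spherical covariance matrix

The shrinkage formula of Ledoit and Péché (2011), used by Ledoit and Wolf (2012), is
$$\xi(x)=\frac{x}{|1-c-cx\,m(x)|^2}.$$
Under normality, it describes the out-of-sample variances $\hat v_i'\Sigma\hat v_i$. This interpretation fails under fat tails, but the next proposition gives one that survives.

**Proposition 2.** *Under Assumption 1, $\int\xi\,dF=\int\lambda\,dH$ and, for every $f\in\mathcal F$,*
$$\sum_{i=1}^Nf(\hat\lambda_i)\big(\hat v_i'(\hat\mu-\mu)\big)^2\longrightarrow c\int f\xi\,dF\quad\text{in }L^1.$$

Thus $\xi(x)/T$ is the average squared error of the sample mean along sample PCs with eigenvalue near $x$. For normal data and $f(x)=1/(x+s)$, the limit is the centering of the regularized Hotelling statistic of Chen et al. (2011). The general case leads to the optimal shrinkage.

**Proposition 3.** *Let Assumption 1 hold with $\Sigma=I_N$, and define $f^\star=\theta^2/(\theta^2+c\xi)$.*

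1. *For every $f\in\mathcal F$,*
$$\lim 2\gamma\,\mathrm{EU}(\hat w_f)=\int\frac{\theta^4}{\theta^2+c\xi}\,dF-\int(\theta^2+c\xi)(f-f^\star)^2dF. \tag{5}$$
*The supremum over $\mathcal F$ equals the first integral.*
2. *This supremum is at least $\theta^4/(\theta^2+c)$, the limit of (2), with equality if and only if returns are normal.*

The function $f^\star$ corresponds to the positive-definite covariance matrix
$$I_N+\frac{c}{\theta^2}\,\xi(\hat\Sigma).$$
The first term is the risk of returns and the second is the risk of the sample mean. Under fat tails, $\xi$ reports differences between PCs that are spurious for the first risk and real for the second.

Proposition 3 also applies to any known $\Sigma$, after replacing $r_t$ by $\Sigma^{-1/2}r_t$. The comparison is then with the best multiple of $\Sigma$.

### 4.2 General covariance matrix

For a general $\Sigma$, using $\hat\Sigma$ has a real cost because its eigenvectors are wrong. We isolate the trade-off with the following assumption.

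**Assumption 2.** $\theta_i^2=\theta^2/N$ for all $i$.

This is the case $g=1$ of LVV's geometric model for the $\theta_i^2$. The benchmark is then (2). Define the *efficiency*
$$\rho(H)=\frac1{\pi c}\int_0^\infty\psi(u(x))^2\,\frac{\operatorname{Im}u(x)}{x}\,dx, \tag{6}$$
where the integrand is zero if $\operatorname{Im}u(x)=0$.

**Proposition 4.** *Under Assumptions 1 and 2, $0<\rho(H)<\infty$ and the following holds.*

1. *For every $\theta>0$ and $f\in\mathcal F$,*
$$\limsup 2\gamma\,\mathrm{EU}(\hat w_f)\le\frac{\theta^4}{\theta^2+c/\rho(H)}.$$
*The bound is sharp at small Sharpe ratios:*
$$\lim_{\theta\to0}\ \sup_{f\in\mathcal F}\ \liminf_{N\to\infty}\frac{\mathrm{EU}(\hat w_f)}{\mathrm{EU}^\circ}=\rho(H).$$
2. *There is a $\theta_\star\in[0,\infty]$ such that some $\hat w_f$ beats the benchmark if and only if $0<\theta<\theta_\star$. Moreover, $\theta_\star>0$ if and only if $\rho(H)>1$.*
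3. *$\rho(H)\le\mathbb E[1/\tau]$.*

At small Sharpe ratios, $T$ observations with the best shrinkage of $\hat\Sigma$ are therefore worth $\rho(H)\,T$ observations with the true $\Sigma$. When $\Sigma=I_N$, Proposition 3 gives $\rho=\int\xi^{-1}dF$, and $\theta_\star=\infty$ for every non-normal mixture.

**Remark 2.** These results do not say that knowing $\Sigma$ is harmful. They compare matrices applied to the same sample mean, which is inefficient under fat tails. Weighting each observation by $1/\tau_t$ would raise its precision by the factor $\mathbb E[1/\tau]$ asymptotically. Part 3 shows that eigenvalue shrinkage recovers at most this gain.

### 4.3 The least favorable spectrum

We now ask when shrinkage wins for every $H$. Let $u_0>0$ be the unique solution of $Q(u_0)=c$, and define
$$\underline\rho=\frac1c\int_0^{u_0}\Big(\mathbb E\Big[\frac1{(1+v\tau)^2}\Big]\Big)^2dv. \tag{7}$$
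This number depends only on $c$ and the law of $\tau$. Under normality it equals $1-c+c^2/3$.

**Proposition 5.** *Let $c\in(0,1)$, and let $H$ range over the distributions with compact support in $(0,\infty)$.*

1. *$\rho(H)>\underline\rho$ for every $H$, and $\inf_H\rho(H)=\underline\rho$. Hence $\rho(H)>1$ for every $H$ if and only if $\underline\rho\ge1$.*
2. *As $c\to0$, $(\underline\rho-1)/c\to\kappa-1$, including when $\kappa=\infty$.*
3. *Let returns be $t$-distributed. If $\nu\ge6$, then $\underline\rho<1$ for every $c$. If $2<\nu<6$, then $\underline\rho>1$ for all sufficiently small $c$. For each fixed $c$, $\underline\rho\to\infty$ as $\nu\downarrow2$.*

The term $\kappa-1$ in Part 2 summarizes the trade-off. To first order, not knowing $\Sigma$ costs a fraction $c$ of the sample in the worst case, and fat tails return a fraction $\kappa c$. The two balance at an excess kurtosis of three. The infimum in Part 1 is approached by spectra spread over many orders of magnitude.

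**Remark 3.** The optimally rescaled sample covariance matrix delivers
$$2\gamma\,\mathrm{EU}\to\frac{(1-c)\eta^2\theta^4}{\varphi\theta^2+c\eta},$$
where $\eta=(1-c)u_0/c$ and $\varphi$ is a second tail constant (Kan and Lassance, 2025; LVV, Equations (35), (36), and (SM59)). Its efficiency is $(1-c)\eta$, so $(1-c)\eta>1$ is sufficient for it to beat the benchmark at small $\theta$. Since $\int_0^{u_0}\psi(v)\,dv=(1-c)u_0$, the Cauchy–Schwarz inequality gives $\underline\rho>(1-c)\eta$. Proposition 5 therefore strictly improves this condition. It also supplies the converse: if $\underline\rho<1$, there is a spectrum for which no shrinkage function wins at any Sharpe ratio.

## 5 Bona fide shrinkage

The optimal shrinkage depends on $H$, $\theta$, and the law of $\tau$. We estimate it by a combination of ridge inverses, a device used by Kelly et al. (2023), here with explicit weights of either sign.

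Following El Karoui (2010) and LVV, let $\hat\tau_t$ be proportional to $\|r_t-\hat\mu\|^2$, with average one. For $s>0$, define $\hat q(s)$ and $\hat u(s)>0$ by
$$\hat q(s)=\frac1T\sum_{i=1}^N\frac{\hat\lambda_i}{\hat\lambda_i+s}=\frac1T\sum_{t=1}^T\frac{\hat u(s)\hat\tau_t}{1+\hat u(s)\hat\tau_t}.$$
Fix distinct positive numbers $s_1,s_2,\dots$ with an accumulation point in $(0,\infty)$. For $k,l\le K$, put $\hat q_k=\hat q(s_k)$, $\hat u_k=\hat u(s_k)$, and
$$\hat M_{kl}=\frac{1}{(1-\hat q_k)(1-\hat q_l)}\,\frac{s_k\hat u_k-s_l\hat u_l}{s_k-s_l},$$
where the last ratio is read as a derivative if $k=l$. With $\hat{\mathbf u}=(\hat u_1,\dots,\hat u_K)'$, define
$$\hat\rho_K=\frac TN\hat{\mathbf u}'\hat M^{-1}\hat{\mathbf u},\qquad \hat\theta^2=\frac{N}{T\hat u_1}\Big[\hat\mu'(\hat\Sigma+s_1I_N)^{-1}\hat\mu-\frac{\hat q_1}{1-\hat q_1}\Big].$$
We use a pseudoinverse if $\hat M$ is singular. Let $\hat\beta$ be $\hat\theta^2\frac TN\hat M^{-1}\hat{\mathbf u}$ with entries truncated to a fixed interval $[-C,C]$, $C>0$. The bona fide portfolio is
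$$\hat w_K=\frac1\gamma\sum_{k=1}^K\hat\beta_k(\hat\Sigma+s_kI_N)^{-1}\hat\mu.$$

**Proposition 6.** *Under Assumptions 1 and 2, $\hat\rho_K$ converges in probability to a constant $\rho_K$, and $\rho_K\uparrow\rho(H)$ as $K\to\infty$. If $\rho_K>1$, then $\hat w_K$ beats the benchmark for all sufficiently small $\theta>0$.*

Whenever $\rho(H)>1$, an investor who sees only the data can thus outperform, at small Sharpe ratios, one who plugs in the optimally shrunk true covariance matrix.

## 6 Conclusion

For an investor who uses the sample mean, the optimally shrunk true covariance matrix is a ceiling under normality. Under fat tails it is not, because the sample covariance matrix carries information about the error in the mean. We have valued this information exactly in two high-dimensional cases: at all Sharpe ratios for a spherical covariance matrix, and at small Sharpe ratios for a general spectrum with equal PC Sharpe ratios.

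Our analysis is theoretical, and the high-dimensional upper bounds concern fixed continuous shrinkage functions. Future research could compute $\theta_\star$ for general spectra, allow unequal PC Sharpe ratios and strong factors, and measure the effect in data.

# Supplementary Material: Proofs of theoretical results

Let $y_t=r_t-\mu$, let $Y$ be the matrix with rows $y_t'$, and set $e=\hat\mu-\mu$ and $S=Y'Y/T$. Then $\hat\Sigma=\frac T{T-1}(S-ee')$. The pair $(\hat\Sigma,e)$ has the same law as $(\hat\Sigma,-e)$, and as $(J\hat\Sigma J,Je)$ for every $J=V\operatorname{diag}(\pm1)V'$.

### Proof of Proposition 1

*Part 1.* Under normality, $\hat\mu$ and $\hat\Sigma$ are independent. The utility is concave, so replacing $P(\hat\Sigma)$ by its expectation cannot lower the EU. That expectation commutes with every $J$, hence is diagonal in the basis $V$. The claim follows from (1).

*Part 2.* After the change of basis $r\mapsto\Lambda^{-1/2}V'r$, we have $\Sigma=I_N$, $\mu_i^2=\theta_i^2$, and $P^\circ=R=\operatorname{diag}(R_i)$. The matrix
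$$P_\varepsilon=(I_N+\varepsilon R\hat\Sigma)^{-1}R=R^{1/2}(I_N+\varepsilon R^{1/2}\hat\Sigma R^{1/2})^{-1}R^{1/2}$$
has norm at most one and satisfies $P_\varepsilon=R-\varepsilon R\hat\Sigma P_\varepsilon$. The difference quotient of the utility is thus dominated by a multiple of $\|\hat\Sigma\|(1+\|e\|^2)$, which is integrable because $\kappa<\infty$. Hence $\gamma$ times the derivative equals
$$-\mathbb E\big[(\mu-R\hat\mu)'R\hat\Sigma R\hat\mu\big].$$

Split $\hat\Sigma=I_N+(\hat\Sigma-I_N)$. The first piece contributes $-\sum_iR_i^2[\theta_i^2-R_i(\theta_i^2+1/T)]=0$. In the second, the terms of degree zero and one in $e$ vanish by unbiasedness and symmetry. What remains is
$$\sum_{k,l}R_k^2R_l\,\mathbb E\big[e_ke_l(\hat\Sigma-I_N)_{kl}\big].$$
Each expectation is zero under normality. Fourth moments of the $y_{tk}$ differ from their normal values only when all four dates coincide, and the excess in $\mathbb E[y_{tk}^2y_{tl}^2]$ is $\kappa(1+2\cdot\mathbb 1_{k=l})$. The coefficient of $y_{tk}y_{tl}$ is $1/T$ in $\hat\Sigma_{kl}$ and $1/T^2$ in $e_ke_l$. Summing over $t$, the expectation equals $\kappa(1+2\cdot\mathbb 1_{k=l})/T^2$, which gives (4). ∎

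### Preliminary lemmas

Assumption 1 holds from now on. We use three elementary facts.

**(a)** The span of the functions $1/(x+s)$, with $s$ in any subset of $(0,\infty)$ that accumulates there, is uniformly dense in $\mathcal F$. Indeed, a finite signed measure that annihilates them has an identically zero Stieltjes transform.

**(b)** The variables $\|e\|^2$ are uniformly integrable. Indeed, $\|e\|^2\le\bar\lambda\,\bar\tau\chi^2_N/T$, where $\bar\tau$ is the average of the $\tau_t$ and $\chi_N^2$ is independent of it. This bound converges in $L^1$.

**(c)** Let $B$ be analytic on $\mathbb C\setminus[0,\infty)$, real on the negative axis, and bounded by a multiple of $\min(1,1/|z|)$. Then
$$B(-s)=\frac1\pi\int_0^\infty\frac{\operatorname{Im}B(x+i0)}{x+s}\,dx,\qquad s>0. \tag{8}$$
This is Cauchy's formula on a keyhole contour. Boundary values exist almost everywhere by Fatou's theorem, and dominated convergence applies.

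**Lemma 1.** *The two spectral measures of Section 2.3, built from either $\hat\Sigma$ or $S$, converge weakly in probability to limits $F$ and $W$. These have finite first moments and satisfy (3).*

*Proof.* Fix $s>0$. Let $G=(S+sI_N)^{-1}$, let $G_t$ be the same matrix without observation $t$, and let $x_t=\Sigma^{1/2}z_t$. Take a nonrandom $A$ of bounded norm. Changing one observation moves $\frac1T\operatorname{tr}(AG)$ by $O(1/T)$, so its variance is $O(1/T)$ by the Efron–Stein inequality. It follows that $x_t'AG_tx_t/T-\frac1T\mathbb E\operatorname{tr}(\Sigma AG)\to0$ in $L^2$.

The Sherman–Morrison formula gives
$$\frac1T\operatorname{tr}(AGS)=\frac1T\sum_t\frac{\tau_t\,x_t'AG_tx_t/T}{1+\tau_t\,x_t'G_tx_t/T}.$$
Put $u_N=\frac1T\mathbb E\operatorname{tr}(\Sigma G)$. Since $\tau_t$ is integrable and independent of $(x_t,G_t)$, the expectation of this expression is $\ell(u_N)\frac1T\mathbb E\operatorname{tr}(\Sigma AG)+o(1)$. Using $GS+sG=I_N$ and $A=(\ell(u_N)\Sigma+sI_N)^{-1}\Sigma^j$, we obtain
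$$\tfrac1T\mathbb E\operatorname{tr}(\Sigma^jG)=\tfrac1T\operatorname{tr}\big(\Sigma^j(\ell(u_N)\Sigma+sI_N)^{-1}\big)+o(1),\qquad j=0,1.$$
Every limit point $v$ of $u_N$ therefore solves $1=c\int\lambda\,(\lambda Q(v)+sv)^{-1}dH$. The right side is strictly decreasing in $v$, so both traces converge.

Fact (a) and the boundedness of the expected first moments give weak convergence to limits with finite first moments. Equation (3) holds at $z=-s$ and extends analytically. Replacing $S$ by $\hat\Sigma$ changes the normalized traces by $O(1/T)$. ∎

**Lemma 2.** *There is a constant $\bar u$, depending only on $c$ and the law of $\tau$, such that on $\mathbb C\setminus[0,\infty)$,*
$$|q|\le\sqrt c,\qquad\psi(u)\le4,\qquad|u|\le\min(\bar u,\,2\bar\lambda/|z|).$$
*Moreover, $dW=\pi^{-1}\operatorname{Im}u(x)\,dx$, $dF=(\pi cx)^{-1}\operatorname{Im}q(x)\,dx$, and $\int x^{-1}dW=\lim_{s\downarrow0}u(-s)=u_0$.*

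*Proof.* By symmetry and continuity, it suffices to prove the bounds for $\operatorname{Im}z>0$. Put $I=\int\lambda^2|\lambda\ell(u)-z|^{-2}dH$. Taking imaginary parts in (3) gives $cI\,\mathbb E[\tau^2|1+u\tau|^{-2}]\le1$. Cauchy–Schwarz in (3) gives $|u|^2\le c^2I$. Therefore
$$\mathbb E\Big[\Big|\frac{u\tau}{1+u\tau}\Big|^2\Big]\le c.$$
This yields $|q|\le\sqrt c$ and $\psi(u)\le(1+\sqrt c)^2$. It also yields $\mathbb E[(|u|\tau/(1+|u|\tau))^2]\le c<1$, which bounds $|u|$ by some $\bar u$. If $|u|\ge2\bar\lambda/|z|$, then $|\lambda\ell(u)|=\lambda|q|/|u|\le|z|/2$. Equation (3) would then give $|u|\le2c\bar\lambda/|z|$, a contradiction.

The functions $u$ and $q$ are the Stieltjes transforms of $dW$ and $cx\,dF$. They are bounded, so Stieltjes inversion gives the densities. Finally,
$$q(-s)=c\int\frac{\lambda\ell}{\lambda\ell+s}\,dH\to c\quad\text{as }s\downarrow0,$$
because $\ell=\ell(u(-s))\ge\ell(\bar u)>0$. Thus $F$ has no atom at zero and $u(-s)\uparrow u_0$. ∎

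For $f\in\mathcal F$, write $\hat f=f(\hat\Sigma)$ and define
$$a_N(f)=\tfrac1N\mathbb E\operatorname{tr}(\Sigma\hat f),\qquad b_N(f)=\tfrac1N\mathbb E\operatorname{tr}(\Sigma\hat f\Sigma\hat f),\qquad n_N(f)=\mathbb E[e'\hat f\Sigma\hat fe].$$
None of these depends on $\mu$, and $a_N^2\le b_N\le\bar\lambda^2\|f\|_\infty^2$. The expectations of $\hat f$ and $\hat f\Sigma\hat f$ are diagonal in the basis $V$, and terms odd in $e$ have mean zero. Under Assumption 2 it follows that
$$2\gamma\,\mathrm{EU}(\hat w_f)=2\theta^2a_N(f)-\theta^2b_N(f)-n_N(f). \tag{9}$$

**Lemma 3.** *The limits $a(f)$ and $n(f)$ of $a_N(f)$ and $n_N(f)$ exist and are continuous on $\mathcal F$. For a finite sum $f(x)=\sum_k\beta_k/(x+s_k)$, define*
$$g(x)=\sum_k\frac{\beta_k}{(1-q(-s_k))(x+s_k)}.$$
*Then*
$$a(f)=\frac1c\int g(x)\,\psi(u(x))\,dW(x),\qquad n(f)=\int x\,g(x)^2\,dW(x). \tag{10}$$
*Moreover, for $s>0$,*
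$$e'(\hat\Sigma+sI_N)^{-1}e\to\frac{q(-s)}{1-q(-s)}\quad\text{in probability}. \tag{11}$$

*Proof.* Let $A$ be a symmetric matrix depending on the data only through $S$, such that $D=YAY'/T$ has bounded norm. Flipping signs of rows of $Y$ preserves both $S$ and the law of $Y$. Averaging over the flips gives
$$\mathbb E\big[(\mathbf 1'D\mathbf 1-\operatorname{tr}D)^2\big]\le2\,\mathbb E\operatorname{tr}(D^2)=O(T).$$
Since $e'Ae=\mathbf 1'D\mathbf 1/T$, we obtain
$$e'Ae=\tfrac1T\operatorname{tr}(AS)+o_P(1). \tag{12}$$

Taking $A=(S+sI_N)^{-1}$ gives $e'(S+sI_N)^{-1}e\to q(-s)$. The resolvents of $\hat\Sigma$ and $S-ee'$ at $-s$ differ by $O(1/T)$ in norm. By Sherman–Morrison,
$$(\hat\Sigma+sI_N)^{-1}e=\frac{(S+sI_N)^{-1}e}{1-q(-s)}+o_P(1)$$
in Euclidean norm. This proves (11) and shows that $f(\hat\Sigma)e=g(S)e+o_P(1)$.

Now apply (12) with $A=g(S)\Sigma g(S)$, for which $\|D\|\le\bar\lambda\sup_x xg(x)^2$. Together with Lemma 1 and (b), this gives the formula for $n(f)$.

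Next, $B=(1-q)u=\mathbb E[u/(1+u\tau)]$ satisfies $\operatorname{Im}B=\psi(u)\operatorname{Im}u$. By Lemma 2 and (8),
$$(1-q(-s))\,u(-s)=\int\frac{\psi(u(x))}{x+s}\,dW(x).$$
Since $a(f)=c^{-1}\sum_k\beta_ku(-s_k)$, the formula for $a(f)$ follows.

Finally, $a_N$ and $n_N^{1/2}$ are Lipschitz in $\|f\|_\infty$, uniformly in $N$. Fact (a) therefore extends the convergence to $\mathcal F$. ∎

### Proof of Proposition 2

By (11), (a), and (b), the sums converge in $L^1$ to $\int f\,d\Xi$, where $\Xi$ is a finite measure with Stieltjes transform $q/(1-q)$. This transform is bounded by Lemma 2, so
$$d\Xi=\frac{\operatorname{Im}q(x)}{\pi|1-q(x)|^2}\,dx=\frac{cx}{|1-q(x)|^2}\,dF=c\,\xi\,dF.$$
As $s\to\infty$, we have $su(-s)\to c\int\lambda\,dH$ and $\ell(u(-s))\to1$. The mass of $\Xi$ is therefore $\lim sq(-s)/(1-q(-s))=c\int\lambda\,dH$. ∎

### Proof of Proposition 3

*Part 1.* When $\Sigma=I_N$, we may choose $V$ so that Assumption 2 holds. By (9), Lemma 1, and Proposition 2,
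$$2\gamma\,\mathrm{EU}(\hat w_f)\to\int\big[2\theta^2f-(\theta^2+c\xi)f^2\big]dF.$$
Completing the square gives (5). The function $f^\star$ is bounded, and $\mathcal F$ is dense in $L^2$ of the finite measure $(\theta^2+c\xi)dF$. This gives the supremum.

*Part 2.* Since $\int\xi\,dF=1$, Jensen's inequality gives the bound, with equality if and only if $\xi=1$ $F$-almost everywhere. Here $W=cF$, so equality means $\Xi=W$, that is, $q/(1-q)=u$. Equivalently,
$$\mathbb E\Big[\frac{v\tau}{1+v\tau}\Big]=\frac v{1+v}\qquad\text{for all }v=u(-s),\ s>0.$$
By strict concavity in $\tau$, this holds if and only if $\tau=1$ almost surely. ∎

### Proof of Proposition 4

By Lemma 2, $\rho=\rho(H)=c^{-1}\int\psi(u)^2x^{-1}dW$, and $0<\rho\le16u_0/c$. In the space $L^2(x\,dW)$, Equation (10) reads
$$c\,a(f)=\langle g,\psi(u)/x\rangle,\qquad n(f)=\|g\|^2.$$
As $f$ ranges over the finite sums of Lemma 3, so does $g$. These sums are dense in $L^2(x\,dW)$ by (a), because $x\,dW$ is finite. Cauchy–Schwarz and continuity give
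$$c\,a(f)^2\le\rho\,n(f)\ \text{ for all }f\in\mathcal F,\qquad\sup_{f:\,n(f)>0}\frac{c\,a(f)^2}{n(f)}=\rho. \tag{13}$$

*Part 1.* By (9), $b_N\ge a_N^2$, and (13),
$$\limsup2\gamma\,\mathrm{EU}(\hat w_f)\le2\theta^2a-(\theta^2+c/\rho)a^2\le\frac{\theta^4}{\theta^2+c/\rho}.$$
Let $b=\limsup b_N(f)$. If $a\ne0$, optimizing over multiples of $f$ gives
$$\max_{t\in\mathbb R}\ \liminf2\gamma\,\mathrm{EU}(\hat w_{tf})=\frac{\theta^4a^2}{\theta^2b+n}. \tag{14}$$
The ratio of (14) to $\theta^4/(\theta^2+c)$ tends to $ca^2/n$ as $\theta\to0$. Together with (13) and the upper bound, this proves the limit.

*Part 2.* By (14), a multiple of $f$ beats the benchmark if and only if
$$\theta^2(b-a^2)<ca^2-n.$$
(When $a=0$, both statements are false.) Since $b\ge a^2$, the set of such $\theta>0$ is an interval $(0,\theta_f)$, which is nonempty if and only if $ca^2>n$. Take $\theta_\star=\sup_f\theta_f$ and use (13).

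*Part 3.* Assume $\mathbb E[1/\tau]<\infty$. Let $p=\sum_t\tau_t^{-1}$ and $\tilde e=p^{-1}\sum_t\tau_t^{-1}y_t$. Given the $\tau_t$, we have $\tilde e\sim\mathcal N(0,\Sigma/p)$. It is uncorrelated with the residuals $y_t-\tilde e$, and hence independent of them. Both $\hat\Sigma$ and $e-\tilde e$ are functions of these residuals. Therefore
$$n_N(f)\ge\mathbb E\Big[\frac{\operatorname{tr}(\Sigma\hat f\Sigma\hat f)}p\Big]\ge\mathbb E\Big[\frac Np\Big(\frac{\operatorname{tr}(\Sigma\hat f)}N\Big)^2\Big].$$
Fatou's lemma gives $n\ge ca^2/\mathbb E[1/\tau]$, and (13) concludes. ∎

### Proof of Proposition 5

On $\mathbb C\setminus(-\infty,0]$, define the analytic function
$$\Phi(v)=\int_0^v\big(\mathbb E[(1+w\tau)^{-2}]\big)^2dw,$$
so that $\Phi(u_0)=c\underline\rho$. The key step is the following inequality.

**Lemma 4.** *If $\operatorname{Im}v>0$, then $\operatorname{Im}\Phi(v)<\psi(v)^2\operatorname{Im}v$.*

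*Proof.* Write both squared expectations with two independent copies of $\tau$, and let $x_1\le x_2$ be their reciprocals. Put $y=\operatorname{Im}v$ and $d_j=|v+x_j|$. It suffices to show that
$$\operatorname{Im}\int_0^v\frac{dw}{(w+x_1)^2(w+x_2)^2}<\frac y{d_1^2d_2^2}. \tag{15}$$

Suppose first that $d=x_2-x_1>0$. The integrand equals
$$\frac1{d^2}\Big[\frac1{(w+x_1)^2}+\frac1{(w+x_2)^2}\Big]-\frac2{d^3}\Big[\frac1{w+x_1}-\frac1{w+x_2}\Big].$$
The left side of (15) is thus $y\,d^{-2}(d_1^{-2}+d_2^{-2})-2\omega/d^3$, where $\omega=\arg(v+x_1)-\arg(v+x_2)\in(0,\pi)$. Since $\omega>\sin\omega=yd/(d_1d_2)$, it is strictly less than
$$\frac y{d^2}\Big(\frac1{d_1}-\frac1{d_2}\Big)^2\le\frac y{d_1^2d_2^2},$$
where we used $|d_1-d_2|\le d$.

If $x_1=x_2$, let $\omega=\arg(v+x_1)\in(0,\pi)$. Then (15) reads $\sin3\omega<3\sin\omega$, which holds. ∎

*Part 1, lower bound.* We first check that (8) applies to $\Phi\circ u$. Let $v=u(z)$ with $\operatorname{Im}z>0$, and integrate along the path $0\to i|v|\to\operatorname{Re}v+i|v|\to v$.

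- On the first leg, $|1+w\tau|\ge1$.
- On the second, $|1+w\tau|\ge\operatorname{Im}w/|w|\ge1/\sqrt2$.
- On the third, $|1+w\tau|\ge|1+v\tau|$.

By Lemma 2, $\psi(w)\le4$ along the whole path. Hence $|\Phi(u(z))|\le48|u(z)|$, as required.

Let $\Delta(v)=\psi(v)^2-\operatorname{Im}\Phi(v)/\operatorname{Im}v$, which is positive by Lemma 4. Where $\operatorname{Im}u(x)=0$, the boundary value of $\operatorname{Im}\Phi(u)$ is at most zero, by Lemmas 2 and 4. For $0<s\le1$, Equation (8) therefore gives
$$\Phi(u(-s))\le\int\frac{\psi(u)^2-\Delta(u)}{x+s}\,dW\le c\rho(H)-\int\frac{\Delta(u)}{x+1}\,dW.$$
The last integral is positive and does not depend on $s$. Letting $s\downarrow0$ yields $\underline\rho<\rho(H)$.

*Part 1, sharpness.* Let $H_L$ have density $1/(L\lambda)$ on $[1,e^L]$. For $\operatorname{Im}z>0$, Equation (3) gives
$$q=\frac cL\int_1^{e^L}\frac{d\lambda}{\lambda-z/\ell(u)}.$$
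The imaginary part of the integral is the angle subtended by a segment, so $\operatorname{Im}q\le c\pi/L$. On the other hand,
$$\operatorname{Im}q=\operatorname{Im}u\cdot\mathbb E\Big[\frac\tau{|1+u\tau|^2}\Big]\ge\operatorname{Im}u\cdot\mathbb E\Big[\frac\tau{(1+\bar u\tau)^2}\Big].$$
Since $\bar u$ does not depend on $L$, we have $\operatorname{Im}u=O(1/L)$ uniformly in $z$.

Let $\sigma_L$ be the image of $x^{-1}dW$ under $x\mapsto u(x)$. It has mass $u_0$ and is carried by points with $|v|\le\bar u$ and $0<\operatorname{Im}v=O(1/L)$. Apply (8) to $u^k$, $k\ge1$, and let $s\downarrow0$:
$$u_0^k=\int\frac{\operatorname{Im}(v^k)}{\operatorname{Im}v}\,d\sigma_L(v)=\int k(\operatorname{Re}v)^{k-1}d\sigma_L(v)+O(1/L).$$
By the method of moments, $\sigma_L$ converges weakly to Lebesgue measure on $[0,u_0]$. The function $\min(\psi,4)^2$ is bounded, continuous on $\{\operatorname{Re}v>0\}$, and equal to $\psi^2$ $\sigma_L$-almost everywhere. Hence
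$$c\rho(H_L)=\int\psi^2d\sigma_L\to\int_0^{u_0}\psi(v)^2dv=c\underline\rho.$$

*Part 2.* Since $Q(u_0)=c$,
$$\underline\rho-1=\frac1c\int_0^{u_0}\big[\psi(v)^2-Q'(v)\big]dv,\qquad Q'(v)=\mathbb E\Big[\frac\tau{(1+v\tau)^2}\Big]. \tag{16}$$
As $v\downarrow0$, monotone convergence gives $(1-\psi(v))/v\to2$ and $(1-Q'(v))/v\to2(1+\kappa)$. The integrand divided by $v$ therefore tends to $2(\kappa-1)$. Since $u_0/c\to1$ as $c\to0$, the claim follows.

*Part 3.* If $2<\nu<6$, then $\kappa>1$ and Part 2 applies. As $\nu\downarrow2$, we have $\tau\to0$ in probability, so $Q\to0$ pointwise and $u_0\to\infty$. Cauchy–Schwarz and $\int_0^{u_0}\psi=(1-c)u_0$ then give $\underline\rho\ge(1-c)^2u_0/c\to\infty$.

Now let $h=\nu/2\ge3$ and $\phi(t)=\mathbb E[e^{-t\tau}]$. For $t>0$, put $y=(h-1)t$ and $I_j=\int_0^\infty x^{j-1}e^{-x-y/x}dx$. Then
$$\Gamma(h)\,(\phi,\,-\phi',\,\phi'')=\big(I_h,\ (h-1)I_{h-1},\ (h-1)^2I_{h-2}\big).$$
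We need a Turán-type inequality for these Bessel integrals, which we derive directly. Integration by parts gives $I_{j+1}=jI_j+yI_{j-1}$, and Cauchy–Schwarz gives $I_{h-2}^2\le I_{h-1}I_{h-3}$. Therefore
$$\frac{I_h}{I_{h-1}}=h-1+y\frac{I_{h-2}}{I_{h-1}}\le h-1+y\frac{I_{h-3}}{I_{h-2}}=1+\frac{I_{h-1}}{I_{h-2}}\le2\frac{I_{h-1}}{I_{h-2}},$$
where the last step uses $I_{h-1}/I_{h-2}\ge h-2\ge1$.

Thus $\phi\phi''\le2(\phi')^2$, which says that $1/\phi$ is convex. Its slope at zero is $\mathbb E[\tau]=1$, so $-\phi'\ge\phi^2$. Let $X$ have density $xe^{-x}$ on $(0,\infty)$, so that $\mathbb E[e^{-tX}]=(1+t)^{-2}$. For $v>0$,
$$\psi(v)^2=\big(\mathbb E[\phi(vX)]\big)^2<\mathbb E[\phi(vX)^2]\le\mathbb E[-\phi'(vX)]=Q'(v).$$
By (16), $\underline\rho<1$ for every $c$. ∎

### Proof of Proposition 6

*Consistency of $\hat\rho_K$.* We have $z_t'\Sigma z_t/\operatorname{tr}\Sigma\to1$ in $L^1$ and $\mathbb E\|e\|^2=O(1)$. Hence $\|y_t-e\|^2/\operatorname{tr}\Sigma-\tau_t\to0$ in $L^1$, and $\frac1T\sum_t|\hat\tau_t-\tau_t|\to0$ in probability.

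The empirical versions of $Q$ and $Q'$ therefore converge in probability, locally uniformly on $(0,\infty)$. By Lemma 1, $\hat q(s)$ and its derivative converge to $q(-s)$ and its derivative in $s$. Since $Q'>0$, the same holds for $\hat u(s)$ and $u(-s)$. Thus $\hat{\mathbf u}\to\mathbf u=(u(-s_k))_{k\le K}$ and
$$\hat M_{kl}\to M_{kl}=\int\frac{x\,dW(x)}{(1-q(-s_k))(1-q(-s_l))(x+s_k)(x+s_l)}.$$
The matrix $M$ is positive definite because $W$ has a density.

For $f=\sum_{k\le K}\beta_k/(x+s_k)$, Lemma 3 gives $a(f)=\beta'\mathbf u/c$ and $n(f)=\beta'M\beta$. Hence $\hat\rho_K\to\rho_K=\mathbf u'M^{-1}\mathbf u/c$, which is the maximum of $ca^2/n$ over such $f$. By (a) and (13), $\rho_K\uparrow\rho(H)$.

*Consistency of $\hat\theta^2$.* Let $G=(\hat\Sigma+s_1I_N)^{-1}$. Average over the sign matrices $J$ and use $(v_i'\mu)^2\le\bar\lambda\theta^2/N$. This shows that $\mu'G\mu-\frac{\theta^2}N\operatorname{tr}(\Sigma G)$ and $\mu'Ge$ both have second moment $O(1/N)$. Together with (11), it gives $\hat\theta^2\to\theta^2$ in probability.

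*Expected utility.* Let $f_K$ have coefficients $M^{-1}\mathbf u/c$, so that $a(f_K)=n(f_K)=\rho_K/c$. For small $\theta$, the entries of $\theta^2M^{-1}\mathbf u/c$ lie in $(-C,C)$. Then $\hat\beta$ is bounded and converges to this vector in probability. By (b), $\mathrm{EU}(\hat w_K)-\mathrm{EU}(\hat w_{\theta^2f_K})\to0$. Equation (9) now gives
$$\liminf2\gamma\,\mathrm{EU}(\hat w_K)\ge\theta^4\Big(\frac{\rho_K}c-\theta^2\bar\lambda^2\|f_K\|_\infty^2\Big).$$
If $\rho_K>1$, this exceeds $\theta^4/(\theta^2+c)$ for all small $\theta>0$. ∎
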